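\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{formula}[theorem]{Formula}

\newcommand{\sys}[1]{\ensuremath{\text{\upshape\texttt{#1}}}}
\newcommand{\D}{\mathtt{D}}
\newcommand{\Dtrv}{\D^{\mathtt{trv}}}
\newcommand{\Dstd}{\D^{\mathtt{std}}}
\newcommand{\Drrs}{\D^{\mathtt{rrs}}}
\newcommand{\lo}{\sys{LEV-ORD}}
\newcommand{\ao}{\sys{ANY-ORD}}
\newcommand{\ord}[1]{#1\sys{-ORD}}
\newcommand{\CP}{\sys{CubePol}}
\newcommand{\NoCube}{\sys{No-Cube}}
\newcommand{\QC}[3]{\sys{QCDCL}^{#1}(#2,#3)}
\newcommand{\QRes}{\sys{Q-Res}}
\newcommand{\LDQ}{\sys{LDQ-Res}}
\newcommand{\LQU}{\sys{LQU}^{+}\sys{-Res}}
\newcommand{\QD}[1]{\sys{Q}(#1)\sys{-Res}}
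\newcommand{\LDQD}[1]{\sys{LDQ}(#1)\sys{-Res}}
\newcommand{\Chains}{\sys{TwoChains}}
\newcommand{\Circ}{\sys{TwoCirc}}
\newcommand{\DL}{\mathrm{DL}}

\title{Long-Distance Q-Resolution Does Not Simulate\\
QCDCL with the Standard Dependency Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A QCDCL solver for Quantified Boolean Formulas can consult a dependency scheme
when it makes decisions, and also when it propagates and learns. Choudhury and
Mahajan (FSTTCS 2025) proved that decisions governed by the standard scheme
$\Dstd$, or by the reflexive resolution path scheme $\Drrs$, can give
exponentially shorter refutations than decisions in prefix order. Their
separating formulas are easy for plain Q-resolution.

We strengthen this separation. We give false formulas with $O(N)$ clauses that
have QCDCL refutations of size $O(N^2)$ when either scheme is used for both
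purposes. The same formulas need size $(3/2)^N$ if decisions follow the prefix.
They also need size $(3/2)^N$ in long-distance Q-resolution without a scheme, even
with universal pivots. In particular, $\Dstd$ exponentially shortens refutations
in Q-resolution and in long-distance Q-resolution, which answers two
long-standing questions.

We further show that prefix order, $\Dstd$-order, $\Drrs$-order and arbitrary
order form a strict hierarchy of decision policies, whether learning uses the
trivial scheme, $\Dstd$ or $\Drrs$. All our QCDCL bounds hold with and without
cube learning.
\end{abstract}

\section{Introduction}

Conflict-driven clause learning has made propositional satisfiability tractable
on many large instances, and this has encouraged work on the harder problem of
evaluating Quantified Boolean Formulas (QBFs). The quantified version of the
method, QCDCL \cite{ZM02}, learns clauses from conflicts and cubes from
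satisfying assignments.

A run of QCDCL on a false formula contains a refutation in long-distance
Q-resolution, $\LDQ$ \cite{ZM02,BJ12}. The runs themselves were turned into proof
systems in \cite{BB23}, and cube learning was added in \cite{BPB24a}. In the
basic system, decisions follow the quantifier prefix; this is the policy $\lo$.
More liberal policies, up to the unrestricted $\ao$, can be exponentially better
\cite{BB23,BPB24b}. All these systems are still simulated by $\LDQ$.

A dependency scheme detects that some variable is independent of an earlier one.
The solver DepQBF \cite{LB10} uses the standard scheme $\Dstd$ \cite{SS09}. For
the finer scheme $\Drrs$ \cite{SS16}, an exponential speed-up of Q-resolution was
proved in \cite{BlB17}. Recently, Chew and Peitl \cite{CP26} used variants of the
parity formulas to obtain further separations for path-based schemes. Those
schemes detect more independence than $\Dstd$ does, so their short proofs do not
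carry over to $\Dstd$.

Extending \cite{CM24}, Choudhury and Mahajan \cite{CM25} defined the systems
$\QC{\ord{\D_1}}{\D_2}{\CP}$. Here $\D_1$ governs decisions, $\D_2$ governs
propagation and learning, and $\CP$ says how cubes are learnt. Their main
separation \cite[Theorem~3.14]{CM25} states that $\ord{\D_1}$ is strictly
stronger than $\lo$ for $\D_1\in\{\Dstd,\Drrs\}$; the case of $\Dstd$ goes back to
\cite{Lon12}. The separating formulas force $\lo$ to refute the pigeonhole
principle, although they have constant-size Q-resolution refutations. So that
theorem does not show whether a scheme lets QCDCL find proofs that are
unavailable in the resolution calculi without a scheme.

Indeed, \cite{CM25} lists as long-standing questions whether $\Dstd$ strengthens
Q-resolution and whether it strengthens $\LDQ$. It also asks for lower bound
arguments for the policies $\ord{\D}$. (A further question there, on the
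soundness of long-distance term resolution, was answered for $\Dstd$ in
\cite{CMS26}.) We prove the following.

\medskip\noindent\textbf{A stronger advantage of $\ord{\D}$:}
One family of formulas with $O(N)$ clauses has refutations of size $O(N^2)$ in
$\QC{\ord{\D_1}}{\D_2}{\CP}$ for all $\D_1,\D_2\in\{\Dstd,\Drrs\}$. It needs size
$(3/2)^N$ under $\lo$. It also needs size $(3/2)^N$ in $\LDQ$, even with
universal pivots, and hence in QCDCL with any decision order if learning uses
only the trivial scheme $\Dtrv$; Theorem~\ref{thm:main}. On this family, neither
use of the scheme gives short refutations without the other.

\medskip\noindent\textbf{The standard scheme strengthens resolution:}
Q-resolution with $\Dstd$ is not simulated by $\LDQ$. This answers both questions
above; Theorem~\ref{thm:res}. Moreover, short refutations using $\Dstd$ can have
winning strategies that encode arbitrary polynomial-size circuits;
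Theorem~\ref{thm:circuits}.

\medskip\noindent\textbf{Lower bounds for $\ord{\D}$:}
For each $\D_2\in\{\Dtrv,\Dstd,\Drrs\}$ and each cube policy, the policies $\lo$,
$\ord{\Dstd}$, $\ord{\Drrs}$, $\ao$ give strictly increasing strength;
Theorem~\ref{thm:hierarchy}. The first step of this hierarchy is known from
\cite{CM25,Lon12}. We also prove an exponential lower bound for $\ord{\Drrs}$ on
formulas where the scheme does detect the independence needed for a short
resolution proof; Lemma~\ref{lem:chains-hard}. All our matrices are satisfiable,
so the lower bounds have to account for learnt cubes.

\medskip
Our formulas descend from the parity formulas of Beyersdorff, Chew and Janota
\cite{BCJ19}, and we use the method of extracting decision lists from refutations
\cite{BJ12,BCJ19}. The idea of shortening a proof through a second copy of a
circuit comes from \cite{BCJ16}, where the copy consists of extension variables
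placed before the universal variable. We put the copy innermost and let $\Dstd$
discover its independence. In \cite{BCJ19}, long-distance steps are made useless
by adding universal literals to all clauses. That would destroy the independence,
so we use a symmetry of the matrix instead.

Padding a formula with variables that control propagation is in the spirit of
\cite{HBPV08}. Our bounds for decision policies share with \cite{BB23,BoB23} the
observation that the order of a trail constrains the order of pivots.

\paragraph*{Organisation of the paper:}
Section~\ref{sec:prelim} recalls the proof systems. Section~\ref{sec:tools}
develops two tools for lower bounds. Section~\ref{sec:strength} introduces the
formulas, bounds the sizes of their refutations, and derives the separations.
Section~\ref{sec:concl} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

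A QBF consists of a quantifier prefix and a CNF matrix. The clauses of the matrix
are non-tautological and are called \emph{axioms}. A \emph{solution} is an
assignment to all variables, existential and universal, that satisfies the
matrix. The empty clause is $\square$.

For a partial assignment $\rho$, let $K(\rho)$ be the clause consisting of all
literals that $\rho$ makes false. The \emph{clauses of an equation over a set $V$}
of variables are the clauses $K(\rho)$, where $\rho$ ranges over the assignments
to $V$ that violate the equation. By default $V$ consists of the variables written
in the equation, but it may contain others.

\subsection{Dependency schemes and resolution calculi}

We use the schemes as defined in \cite{SS16}. The set $\Dtrv$ contains the pairs
$(x,y)$ such that $y$ is to the right of $x$ and has the opposite quantifier. Such
a pair belongs to $\Dstd$ if there are axioms $C_1,\dots,C_k$ such that $x$ occurs
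in $C_1$, $y$ occurs in $C_k$, and consecutive axioms share an existential
variable to the right of $x$.

Literals $\ell_1$ and $\ell_{2k}$ are \emph{connected} if there are axioms
$C_1,\dots,C_k$ and literals $\ell_{2i-1},\ell_{2i}\in C_i$ on distinct variables,
such that for $i<k$ the literal $\ell_{2i+1}=\bar\ell_{2i}$ is existential and to
the right of $\ell_1$. A pair $(x,y)\in\Dtrv$ belongs to $\Drrs$ if $x,y$ and
$\bar x,\bar y$ are connected, or if $x,\bar y$ and $\bar x,y$ are connected. Thus
$\Drrs\subseteq\Dstd\subseteq\Dtrv$. Throughout, a \emph{scheme} is one of these
three, computed once for the input formula.

An existential variable $y$ \emph{blocks} a universal variable $u$ if
$(u,y)\in\D$. A $\D$-reduction deletes from a clause universal literals that no
variable of the clause blocks. The system $\LDQD{\D}$ \cite{PSS19} has this rule,
and it resolves $A\vee\ell$ and $B\vee\bar\ell$ to $A\vee B$ on existential pivots
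$\ell$. The side condition is that if a literal of $A$ has its negation in $B$,
then this literal is universal and is not blocked by the pivot. The system
$\QD{\D}$ forbids tautological resolvents altogether. For $\D=\Dtrv$ we get $\LDQ$
and $\QRes$.

The system $\LQU$ \cite{BWJ14} extends $\LDQ$ by resolution on a universal pivot
that occurs with only one sign in each premise. We analyse it only for formulas
with one universal variable. The size of a derivation is its number of lines.
Simulation and $p$-simulation have their usual meanings.

\subsection{The QCDCL proof systems}

We recall $\QC{\sys{ORD}}{\D_2}{\CP}$ from \cite[Definitions~3.1--3.5]{CM25}. A
derivation builds a sequence of \emph{trails}, which are ordered partial
assignments, and learns one clause or cube from each. A refutation ends by
learning $\square$. Its size is the total length of the trails plus the number of
lines in the derivations of the learnt constraints.

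\emph{Trails.} Take an axiom or learnt clause that the trail does not satisfy,
restrict it by the trail, and $\D_2$-reduce it. If nothing remains, the clause is
a \emph{conflict}. If one existential literal remains, the clause is \emph{unit}
and can propagate that literal, whose \emph{antecedent} it then is. Learnt cubes
act dually and propagate universal literals. If a conflict is available, the trail
ends in one. Otherwise, if a propagation is available, one must be made. The
choice among available conflicts, or among available propagations, is free.

When neither is available, a variable is \emph{decided}. Under $\lo$, all earlier
quantifier blocks must be assigned. Under $\ord{\D_1}$, a variable $y$ may be
decided once every $x$ with $(x,y)\in\D_1$ is assigned. Under $\ao$ there is no
condition. Each policy in the list $\lo$, $\ord{\Dstd}$, $\ord{\Drrs}$, $\ao$
permits all trails of the preceding ones.

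Our upper bounds start every trail afresh. Our lower bounds also allow
backtracking as in \cite{BB23}: a trail may retain an initial segment of its
predecessor and follow the rules from there.

\emph{Clause learning.} The \emph{analysis} of a conflict starts with the reduced
conflict clause and scans the propagated existential literals from last to first.
Whenever the negation of such a literal is in the current clause, that clause is
resolved with the reduced antecedent and then reduced. Any of the reduced clauses
so obtained may be learnt. Their existential literals are all false under the
trail, and the steps are valid in $\LDQD{\D_2}$ \cite[Lemma~3.12]{CM25}.

\emph{Cube learning.} Under $\NoCube$ no cubes are learnt. Under \sys{Cube-LD},
cubes are reduced with $\Dtrv$ and long-distance steps are allowed. Under
$\sys{Cube-}\D_2$, they are reduced with $\D_2$ and long-distance steps are
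skipped. A cube is learnt in one of two ways. It may come from the dual analysis
of a cube conflict, whose pivots are universal. Or it may be obtained from a total
trail, by reducing a subset of the trail that satisfies all clauses. A $\NoCube$
derivation is valid under all three cube policies.

\section{Two tools for lower bounds}\label{sec:tools}

\subsection{Decision lists from long-distance refutations}

A \emph{decision list} for $f$ is a sequence of rules, each consisting of a
conjunction of literals and a bit. Every input $\alpha$ must satisfy some
conjunction, and the first such rule must carry the bit $f(\alpha)$. Let $\DL(f)$
be the least number of rules in such a list.

\begin{definition}
A QBF $\exists X\,\forall u\,\exists Y\cdot\varphi$ \emph{symmetrically defines}
a Boolean function $f$ of $X$ if
\begin{itemize}
\item every assignment to $X$ extends to a solution,
\item every solution has $u=f(X)$, and
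\item complementing all variables of $Y$ maps solutions to solutions.
\end{itemize}
\end{definition}

Such a QBF is false, and its only winning strategy is $u=1-f(X)$.

\begin{lemma}\label{lem:dl}
If $\Phi$ symmetrically defines $f$, then every $\LQU$ refutation of $\Phi$ has at
least $\DL(f)$ lines.
\end{lemma}

\begin{proof}
Call a line \emph{outer} if it has no variable of $Y$. Fix an assignment $\alpha$
to $X$. Let $C$ be the first outer line in which $\alpha$ makes no literal true.
It exists, because $\square$ qualifies.

Every line up to and including $C$ holds in all solutions extending $\alpha$. This
is clear for axioms and is preserved by resolution. The premise of a reduction is
outer and precedes $C$, so it has a literal true under $\alpha$, and this literal
survives. It follows that $C$ contains the literal of $u$ that is true when
$u=f(\alpha)$, and that $C$ is not obtained by reduction.

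Suppose that $C$ contains both $u$ and $\bar u$. Then $C$ is not an axiom, so it
is the resolvent of some $A\vee\ell$ and $B\vee\bar\ell$. If the pivot is in
$X\cup\{u\}$, both premises are outer, and one of them has no literal true under
$\alpha$. This contradicts the choice of $C$. So the pivot is in $Y$ and blocks
$u$. By the side condition, one of $A,B$, say $B$, has no literal of $u$. Then
$\alpha$ falsifies $B$. By symmetry, some solution extending $\alpha$ makes $\ell$
true. That solution falsifies $B\vee\bar\ell$, a contradiction. Hence $C$ has
exactly one literal of $u$.

Now list, in order, the outer lines with exactly one literal of $u$. Turn each
into the rule ``if all its $X$-literals are false, output the value of $u$ that
satisfies it''. On input $\alpha$, the first applicable rule comes from $C$ and
outputs $f(\alpha)$.
\end{proof}

The next bound is known, even for thresholds of conjunctions
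\cite[Theorem~6.5]{BBGL08}. We include a short proof.

\begin{lemma}\label{lem:parity}
$\DL(x_1\oplus\dots\oplus x_n)\ge(3/2)^n$.
\end{lemma}

\begin{proof}
Map each of the $3^n$ partial assignments $\rho$ to the first rule whose
conjunction is consistent with $\rho$. This conjunction mentions every variable
that $\rho$ leaves free, since otherwise the rule would decide two inputs that
differ in one bit. So if $\rho$ is mapped to a given rule, each variable of the
rule is free or has the value the rule prescribes, and each other variable is $0$
or $1$. Each rule therefore receives at most $2^n$ partial assignments.
\end{proof}

\subsection{Controlling learnt cubes}

We say that $X$ is \emph{complete} at a point of a trail if all its variables have
been assigned.

\begin{lemma}\label{lem:cubes}
Let $\Phi$ have an outermost existential block $X$ and a universal variable $u$,
with $(x,u)\in\Drrs$ for all $x\in X$. Suppose that, for some function $f$, every
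partial assignment satisfying all axioms assigns all of $X\cup\{u\}$ and has
$u=f(X)$. Consider a QCDCL derivation, with any scheme and cube policy, in which
no universal variable is decided before $X$ is complete. Then no universal
variable is assigned before $X$ is complete.
\end{lemma}

\begin{proof}
We show by induction that the literals on $X\cup\{u\}$ of every learnt cube are
exactly $\alpha\wedge(u=f(\alpha))$, for some total assignment $\alpha$ to $X$.
The hypotheses give this for cubes learnt from satisfying trails, because no
$X$-literal can be reduced in the presence of $u$.

Suppose that all cubes so far have this form. While $X$ is incomplete and $u$ is
unassigned, any cube that is not falsified keeps its $u$-literal and an
$X$-literal after restriction and reduction. It is therefore neither unit nor a
conflict. So cubes act in a trail only after a total $\alpha$ has been assigned,
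and all cubes that act contain $\alpha\wedge(u=f(\alpha))$. Hence $u$ is not a
pivot in the analysis of a cube conflict. Resolution on other universal variables
and reduction both preserve the form.
\end{proof}

\section{Strength of QCDCL systems with $\ord{\D}$}\label{sec:strength}

\subsection{Some new formulas}

\paragraph*{The $\Chains_n$ formulas.}
The first family computes parity twice, and only one copy is tied to the universal
variable. The starting value of each chain is left free, which gives the symmetry
needed in Lemma~\ref{lem:dl}.

\begin{formula}
Let $X=\{x_1,\dots,x_n\}$, $T=\{t_0,\dots,t_n\}$ and $S=\{s_0,\dots,s_n\}$. The
formula $\Chains_n$ has the prefix $\exists X\,\forall u\,\exists T\,\exists S$.
Its matrix consists of the $8n+4$ clauses of the equations
\[
t_i=t_{i-1}\oplus x_i\quad(i\in[n]),\qquad
s_i=s_{i-1}\oplus x_i\quad(i\in[n]),\qquad
u=t_0\oplus t_n .
\]
\end{formula}

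\begin{proposition}\label{prop:chains}
$\Chains_n$ symmetrically defines parity and meets the hypotheses on $\Phi$ in
Lemma~\ref{lem:cubes}. All pairs $(u,t_j)$ are in $\Drrs$, and no pair $(u,s_j)$
is in $\Dstd$.
\end{proposition}

\begin{proof}
Any values of $X,t_0,s_0$ extend to exactly one solution, in which $u$ is the
parity of $X$. Complementing $T\cup S$ preserves all equations. Changing one
variable of $X\cup\{u\}$ in a solution violates an equation, so every satisfying
partial assignment assigns all these variables.

Any two literals on distinct variables of one equation occur together in an axiom.
Following the $T$-chain therefore connects each literal of $x_i$ to each literal
of $u$, and each literal of $u$ to each literal of $t_j$. Finally, the axioms of
the $S$-chain share only variables of $X$ with the other axioms, and $X$ is to the
left of $u$.
\end{proof}

From now on, $E_i$ denotes the equation $s_0\oplus s_i=t_0\oplus t_i$, for
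$i\ge1$. It has eight clauses.

\begin{lemma}\label{lem:chains-easy}
$\Chains_n$ has a $\QD{\Dstd}$ refutation with $O(n)$ lines.
\end{lemma}

\begin{proof}
The equation $E_i$ follows from the two equations containing $x_i$, together with
$E_{i-1}$ if $i>1$. These premises involve at most seven variables, all
existential. By the implicational completeness of resolution, a subclause of each
clause of $E_i$ can be derived from them in $O(1)$ steps. The subclause is the
whole clause, since any three of the four variables can take arbitrary values in a
solution. So we obtain $E_n$ in $O(n)$ steps.

Let $\sigma$ be an assignment to $s_0,s_n$, and put
$b=\sigma(s_0)\oplus\sigma(s_n)$. For $c\in\{0,1\}$, resolve the axiom
$K(u=1-b,\,t_0=c,\,t_n=c\oplus b)$ with the clause
$K(\sigma,\,t_0=c,\,t_n=c\oplus b\oplus1)$ of $E_n$. Resolving the two results on
$t_0$ gives $K(\sigma,\,u=1-b)$, which $\Dstd$-reduces to $K(\sigma)$. The four
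clauses $K(\sigma)$ yield $\square$.
\end{proof}

QCDCL cannot find a short refutation of these formulas, even when it is free to
decide the variables of $S$ at any time.

\begin{lemma}\label{lem:chains-hard}
For every scheme $\D_2$ and every cube policy, each
$\QC{\ord{\Drrs}}{\D_2}{\CP}$ refutation of $\Chains_n$ has at least $2^n$ trails.
\end{lemma}

\begin{proof}
Suppose that some total assignment $\beta$ to $X$ is contained in no trail. Choose
an assignment $\gamma$ to $S$ such that $\beta\cup\gamma$ satisfies the $S$-chain.
Call a clause
\begin{itemize}
\item \emph{plain} if it is non-tautological, holds in all solutions, has no
$S$-variable, and has at least two $T$-variables;
\item \emph{safe} if $\beta\cup\gamma$ satisfies it, and it contains a literal of
$u$ whenever it contains a $T$-variable.
\end{itemize}
Every axiom is plain or safe, and $\square$ is neither. We obtain a contradiction
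by showing inductively that every clause of every analysis is plain or safe.

Consider a trail. By the policy and Lemma~\ref{lem:cubes}, $u$ is assigned only
after $X$ is complete. The first $T$-variable to be assigned comes after $u$. For
a decision, the policy requires this. For a propagation, the antecedent has
exactly one $T$-variable, so it is safe and contains a literal of $u$ that this
variable blocks. Once $X$ is complete and a non-empty proper subset of $T$ is
assigned, some axiom of the $T$-chain is unit. Hence the trail decides at most one
$T$-variable.

Reduction preserves both kinds of clauses, since every $T$-variable blocks $u$.
For resolution there are three cases.

\emph{Pivot in $S$.} Neither premise is plain, so both are safe, and so is the
resolvent.

\emph{Pivot in $X$.} No $T$-variable was assigned when the pivot was propagated,
so the antecedent has none. The analysis has already passed all propagated
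$T$-literals, so the current clause has at most one $T$-variable. Again both
premises are safe, and so is the resolvent.

\emph{Pivot in $T$.} If a premise is safe, the resolvent inherits from it a literal
true under $\beta\cup\gamma$ and a literal of $u$, so it is safe. Suppose that both
premises are plain. The resolvent $R$ holds in all solutions, and the side
condition makes it non-tautological. If $R$ has at least two $T$-variables, it is
plain. Otherwise $R$ mentions every variable of $X\cup\{u\}$. Indeed, if one were
missing, we could falsify $R$, use the missing variable to make $u$ the parity of
$X$, and extend this to a solution. The $X$-part of $R$ is therefore $K(\alpha)$,
where $\alpha$ is the assignment to $X$ in the trail. Since $\alpha\ne\beta$, the
clause $R$ is safe.
\end{proof}

\paragraph*{The $\Circ$ formulas.}
The obstacle in Lemma~\ref{lem:chains-hard} is that one decision propagates the
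whole $T$-chain. We remove it by giving each equation a \emph{switch}, a variable
that occurs in its clauses but has no effect on its truth. We also replace the
chain by a general circuit.

A \emph{triangular system} $G$ of length $N$ specifies, for each $i\in[N]$, a set
$P_i\subseteq[i-1]$ with $|P_i|\le2$ and a Boolean function $g_i$ of $|P_i|$
arguments. The recursion
\[
y_i=x_i\oplus g_i\bigl((y_j)_{j\in P_i}\bigr)
\]
defines a bijection $x\mapsto y$ of $\{0,1\}^N$. Put $f_G(x)=y_N$. Let
$\mathrm{Par}_N$ be the system with $y_1=x_1$ and $y_i=x_i\oplus y_{i-1}$ for
$i>1$. Its function is parity.

\begin{formula}
Let $X=\{x_1,\dots,x_N\}$, $T=\{t_0,\dots,t_N,r_0,\dots,r_N\}$ and
$S=\{s_0,\dots,s_N,q_1,\dots,q_N\}$. The formula $\Circ(G)$ has the prefix
$\exists X\,\forall u\,\exists T\,\exists S$. Its matrix consists of the clauses of
the following equations, each taken over its written variables and its switch:
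\[
\begin{array}{lll}
A_0: & u=t_0\oplus t_N & \text{switch } r_0,\\[2pt]
A_i\ (i\in[N]): & t_0\oplus t_i=x_i\oplus g_i\bigl((t_0\oplus t_j)_{j\in P_i}\bigr)
 & \text{switch } r_i,\\[2pt]
B_i\ (i\in[N]): & s_0\oplus s_i=x_i\oplus g_i\bigl((s_0\oplus s_j)_{j\in P_i}\bigr)
 & \text{switch } q_i.
\end{array}
\]
For $k\in\{0,1,2\}$, the variant $\Circ^k(G)$ has the prefix
$\exists X\,\forall w\,\exists S\,\forall u\,\exists T$. For $k=0$ the matrix is
unchanged. For $k=1$, each clause $C$ of each $B_i$ is replaced by $C\vee w$. For
$k=2$, it is replaced by both $C\vee w$ and $C\vee\bar w$.
\end{formula}

All four formulas have $O(N)$ clauses of constant width, and their matrices are
satisfiable.

\begin{proposition}\label{prop:circ}
\leavevmode
\begin{enumerate}
\item $\Circ(G)$ symmetrically defines $f_G$. Every assignment to $S\cup\{t_0\}$
extends to a solution, and the values on $S$ determine those on $X$.
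\item All four formulas meet the hypotheses on $\Phi$ in Lemma~\ref{lem:cubes}. In
each, $(u,y)\in\Drrs$ for all $y\in T$, and no pair in $\Dstd$ consists of $u$ and
an $S$-variable.
\item The variable $w$ is in no pair of $\Dstd$ for $k=0$, and in no pair of
$\Drrs$ for $k=1$. All pairs $(x,w)$ and $(w,y)$ with $x\in X$ and $y\in S$ are in
$\Dstd$ for $k=1$, and in $\Drrs$ for $k=2$.
\end{enumerate}
\end{proposition}

\begin{proof}
The equations say that $t_0\oplus t_i=s_0\oplus s_i=y_i$ for all $i$, and that
$u=y_N$. This gives (1).

For (2), the equations $A_0,\dots,A_N$ force $u=f_G(X)$, and changing only $x_i$ or
only $u$ violates one of them. Any literal of $t_0$ occurs in some clause of $A_0$
together with any given literal of $u$. It also occurs in some clause of $A_i$
together with any given literal of $x_i$. By the complementation symmetry, every
$T$-literal occurs in an $A$-clause, and every $A$-clause mentions $t_0$. So paths
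of at most two axioms, linked through $t_0$, show that all pairs $(x_i,u)$ and
$(u,y)$ with $y\in T$ are in $\Drrs$. The $A$-clauses and the $B$-clauses share
only variables of $X$, which lie to the left of both $u$ and $S$. This gives the
claim about $\Dstd$.

For (3), $w$ does not occur in the matrix when $k=0$. When $k=1$, it occurs only
positively, and it shares an axiom with every variable of $X\cup S$. When $k=2$,
each of $w,\bar w$ shares an axiom with every literal on $X\cup S$.
\end{proof}

\begin{lemma}\label{lem:circ-easy}
For every triangular system $G$ of length $N$, there is a refutation of size
$O(N^2)$ of
\begin{enumerate}
\item $\Circ(G)$ in $\QC{\ord{\Dstd}}{\D_2}{\NoCube}$, for $\D_2\in\{\Dstd,\Drrs\}$;
\item $\Circ^k(G)$ in $\QC{\sys{ORD}}{\D_2}{\NoCube}$, for every scheme $\D_2$,
where $\sys{ORD}$ is $\ord{\Dstd}$, $\ord{\Drrs}$, $\ao$ for $k=0,1,2$ respectively.
\end{enumerate}
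In each case the analyses form a $\QD{\D_2}$ refutation with $O(N)$ lines.
\end{lemma}

\begin{proof}
We begin with (1). Our trails decide $u$ only after $X$ is complete, and decide
$T$-variables only after $u$. By Proposition~\ref{prop:circ}, the policy requires
nothing else.

In stage $i=1,\dots,N$ we learn the eight clauses of $E_i$, along with some clauses
that contain them. A final stage then derives $\square$. We must check that no
trail skips a propagation or a conflict. Call a clause \emph{quiet} if it is
satisfied or has two unassigned existential variables. A quiet clause is neither
unit nor a conflict. Any clause with two existential literals that are not false
is quiet. As long as the existential literals of a trail agree with a solution
$M$, the following hold.
\begin{enumerate}
\item[(Q1)] For $j\ge1$, the clauses of $A_j$ and $B_j$ are quiet while their switch
is unassigned, because each has a literal true in $M$ besides the switch. The
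clauses of $A_0$ are quiet while $t_N$ and $r_0$ are unassigned.
\item[(Q2)] Suppose that stage $j$ is finished, and that the trail assigns $t_j$, if
at all, after $s_0,s_j,t_0$. The clauses learnt in stage $j$ are quiet except when
$s_0,s_j,t_0$ are assigned and $t_j$ is not. In that case they can only propagate
$t_j$ with its value in $M$, and a clause of $E_j$ is available to do so. This is
because each of them contains a clause of $E_j$, which $M$ satisfies.
\end{enumerate}

\emph{Stage $i$.} Let $z_1,\dots,z_d$ list the variables $s_j$ with $j\in P_i$,
followed by $z_d=q_i$. Thus $d\le3$. Take in turn the eight assignments $\sigma$ to
$s_0,s_i,t_0,t_i$ that violate $E_i$. For $e=d,d-1,\dots,0$, and for each
assignment $\tau$ to $z_1,\dots,z_e$, we learn $K(\sigma\cup\tau)$ from one trail.

Choose a solution $M$ that agrees with $\sigma\cup\tau$ except at $t_i$. The trail
begins as follows, with all values taken from $M$.
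\begin{enumerate}
\item[(a)] Decide $s_0,s_i,z_1,\dots,z_e$. If $e=d$, propagate $x_i$ from $B_i$.
\item[(b)] Decide the rest of $X$, then $u$, then $t_0$.
\item[(c)] For each $j\in P_i$ such that $s_j$ is assigned, propagate $t_j$ from $E_j$.
\end{enumerate}
Two groups of clauses are not covered by (Q1) and (Q2). The first is $B_i$ when
$e=d$. Once $q_i$ is decided, exactly one clause of $B_i$ is unsatisfied, and it
propagates $x_i$.

The second group consists of the clauses $K(\sigma'\cup\tau')$ learnt earlier in
this stage. Each contains the unassigned variable $t_i$. If $\sigma'\ne\sigma$, then
the two assignments differ on a variable other than $t_i$, since both violate
$E_i$. If $\sigma'=\sigma$, then $\tau'\not\subseteq\tau$ by the order of learning,
and the only $z$-variables assigned are those of $\tau$. In both cases the clause
has a second literal that does not become false, so it stays quiet.

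Thus (a)--(c) are legal, and after them all clauses are quiet. Now decide $t_i$ as
in $\sigma$. This single assignment cannot turn a quiet clause into a conflict.

If $e=d$, the trail violates the equation $A_i$, because it differs from $M$ only
at $t_i$. One clause of $A_i$ propagates $r_i$, and another becomes a conflict.
Resolving on $r_i$ leaves a clause on $x_i,t_0,t_i$ and the $t_j$ with $j\in P_i$.
Resolving on each $t_j$ replaces it by $s_0,s_j,t_0$. Resolving on $x_i$ replaces
it by $s_0,s_i,z_1,\dots,z_d$. All these literals are false under the trail, so the
result is $K(\sigma\cup\tau)$.

If $e<d$, then $K(\sigma\cup\tau)\vee z_{e+1}$ and
$K(\sigma\cup\tau)\vee\bar z_{e+1}$ have both been learnt. We let the first
propagate and take the second as the conflict. Their resolvent is
$K(\sigma\cup\tau)$.

\emph{Final stage.} Take the assignments $\sigma$ to $(s_0,s_N)$ in the order
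$00,01,10,11$, and put $b=\sigma(s_0)\oplus\sigma(s_N)$. We use two trails for each
$\sigma$. Both assign $s_0,s_N$ as in $\sigma$, decide $X$ as in some solution
extending $\sigma$, and decide $u=1-b$. Either value of $t_0$ is then consistent
with a solution on the existential variables.

The first trail decides $t_0=0$, and $E_N$ propagates $t_N=b$. The equation $A_0$ is
now violated, so its clauses propagate $r_0$ and give a conflict. Resolving on
$r_0$ and $t_N$, we learn
\[
H_\sigma=K(\sigma,\,u=1-b,\,t_0=0).
\]
In the second trail, $H_\sigma$ propagates $t_0=1$ as soon as $u$ is decided. It is
not unit earlier, because $t_0$ blocks $u$. Then $t_N$, $r_0$ and a conflict follow
as before. Resolving on $r_0,t_N,t_0$ gives $K(\sigma,\,u=1-b)$, which reduces to
$K(\sigma)$.

It remains to say how $s_0,s_N$ are assigned, and what the second trail learns.
\begin{itemize}
\item For $00$, both are decided, and we learn $s_0\vee s_N$.
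\item For $01$, $s_0$ is decided and $s_N$ is propagated. After one more resolution
we learn the unit clause $s_0$.
\item For $10$, $s_0$ is propagated and $s_N$ is decided. We learn
$\bar s_0\vee s_N$.
\item For $11$, both are propagated, and two more resolutions give $\square$.
\end{itemize}
Nothing else intervenes before $r_0$ is propagated. This follows from (Q1) and
(Q2), and from the fact that each $H_{\sigma'}$ with $\sigma'\neq\sigma$ stays
quiet: it contains $t_0$ and a literal true under $\sigma$.

In total there are at most $120N+8$ trails. Each has length $N+O(1)$, and each
analysis takes $O(1)$ steps and produces no tautology. This proves (1).

For (2), use the same trails, with $w=0$ as the first decision of each. The stated
policies allow this by Proposition~\ref{prop:circ}. Once $w=0$, the clauses with
$\bar w$ are satisfied and all others act as before. The analyses give the same
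clauses, possibly with an additional literal $w$, which is reduced in the last
step. When this literal is present it is blocked by $s_0$, so the initial
propagations of the final stage take place just after the decision on $w$. The
reductions of $u$ are valid for every $\D_2$, since $S$ is now to the left of $u$.
\end{proof}

These refutations decide variables of $S$ before $X$ is complete. Without such
early decisions, the two circuits never interact.

\begin{lemma}\label{lem:circ-hard}
Consider a QCDCL refutation of $\Circ(G)$ or of some $\Circ^k(G)$, with any scheme
$\D_2$ and any cube policy. If no trail decides a variable outside $X$ before $X$
is complete, then the refutation has size at least $\DL(f_G)$.
\end{lemma}

\begin{proof}
Call the variables of $S\cup T$ \emph{inner}. An \emph{$X$-clause} has only
variables of $X$. A learnt clause without inner variables is an $X$-clause, since
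it is reduced. We show by induction over the trails that every axiom, and every
clause of an analysis, has the following properties.
\begin{enumerate}
\item[(i)] It does not contain both an $S$-variable and a variable of $T\cup\{u\}$.
\item[(ii)] If it has an inner variable, then, with its $w$-literals erased, it
follows propositionally from the matrix of $\Circ(G)$ and the $X$-clauses that
have served as antecedents so far.
\item[(iii)] If it has exactly one inner variable, it contains a literal of $u$.
\end{enumerate}
The axioms have these properties; note that each has at least three inner
variables.

Consider the next trail. By Lemma~\ref{lem:cubes}, it assigns no universal
variable before $X$ is complete. Suppose that its first inner variable is
propagated. The antecedent has no other inner variable. By (iii) and (i), it
contains a literal of $u$, and the propagated variable is in $T$ and so blocks
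$u$. Hence $u$ is already assigned. In all cases, then, nothing outside $X$ is
assigned before $X$ is complete. It follows that the antecedents of $X$-literals
are $X$-clauses, and that the analysis treats all inner pivots before any pivot in
$X$.

Property (i) is preserved at an inner pivot, because both premises contain the
pivot. It is preserved at a pivot in $X$, because only $X$-literals are added.

If $u$ is reduced from a clause, then that clause has no $T$-variable, and by (i)
no $S$-variable. The rest of the analysis then consists of $X$-clauses. So a clause
with an inner variable is reached by resolutions and reductions of $w$ alone. This
gives (ii).

For (iii), suppose that a clause $C$ of the analysis has exactly one inner variable
and no literal of $u$. The trail then starts with a total assignment $\alpha$ to
$X$, followed by a further literal. No conflict was available when that literal was
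added, so $\alpha$ satisfies all $X$-clauses present at that time. These include
all $X$-clauses that have served as antecedents. (If this segment was retained from
an earlier trail, then no $X$-literal has been propagated since.) By (ii), the
clause $C$ with $w$ erased holds in all solutions of $\Circ(G)$ that extend
$\alpha$. But $\alpha$ falsifies its $X$-literals, and by symmetry one of these
solutions falsifies its inner literal. This contradiction proves (iii).

Now erase $w$ from all clause derivations in the refutation. The variable $u$ is
reduced only from clauses without inner variables. At a pivot in $S$, the premises
do not contain $u$. At a pivot in $T$, the side condition on $u$ is the same for
$\D_2$ as for $\Dtrv$. We have thus obtained an $\LDQ$ refutation of $\Circ(G)$, and
Lemma~\ref{lem:dl} applies.
\end{proof}

\subsection{Strength relations between the proof systems}

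Table~\ref{tab:bounds} summarises the bounds, which we now turn into separations.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Formula & Polynomial size in & Exponential size in\\
\hline
$\Chains_n$ & $\QD{\Dstd}$ & $\ord{\Drrs}$, \ $\LQU$\\
$\Circ(\mathrm{Par}_N)$ & $\ord{\Dstd}$ with $\D_2\ne\Dtrv$ & $\lo$, \ $\LQU$\\
$\Circ^0(\mathrm{Par}_N)$ & $\ord{\Dstd}$, \ $\QRes$ & $\lo$\\
$\Circ^1(\mathrm{Par}_N)$ & $\ord{\Drrs}$, \ $\QRes$ & $\ord{\Dstd}$\\
$\Circ^2(\mathrm{Par}_N)$ & $\ao$, \ $\QRes$ & $\ord{\Drrs}$\\
\hline
\end{tabular}
\caption{Upper and lower bounds. A decision policy stands for QCDCL with that
policy, any cube policy and, unless stated otherwise, any scheme $\D_2$.}
\label{tab:bounds}
\end{table}

The first theorem strengthens \cite[Theorem~3.14]{CM25} for the systems that use
a non-trivial scheme in learning.

\begin{theorem}\label{thm:main}
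The false formulas $\Circ(\mathrm{Par}_N)$ have three quantifier blocks, one
universal variable, and a satisfiable matrix with $O(N)$ clauses of width at most
five. For every cube policy, they
\begin{enumerate}
\item have refutations of size $O(N^2)$ in $\QC{\ord{\D_1}}{\D_2}{\CP}$, for all
$\D_1,\D_2\in\{\Dstd,\Drrs\}$;
\item require size at least $(3/2)^N$ in $\QC{\lo}{\D_2}{\CP}$, for every scheme
$\D_2$;
\item require size at least $(3/2)^N$ in $\LQU$, and hence in $\LDQ$ and in
$\QC{\ao}{\Dtrv}{\CP}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item (1) follows from Lemma~\ref{lem:circ-easy}, whose refutations remain valid
under $\ord{\Drrs}$ and under every cube policy. Item (2) follows from
Lemmas~\ref{lem:circ-hard} and~\ref{lem:parity}. Item (3) follows from
Proposition~\ref{prop:circ} and Lemmas~\ref{lem:dl} and~\ref{lem:parity}, since a
QCDCL refutation with $\D_2=\Dtrv$ contains an $\LDQ$ refutation.
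\end{proof}

Item (3) shows that the condition $\D_2\ne\Dtrv$ in item (1) is necessary. For the
resolution calculi alone, the simpler family suffices.

\begin{theorem}\label{thm:res}
The formulas $\Chains_n$ have $\QD{\Dstd}$ refutations of size $O(n)$, and require
size at least $(3/2)^n$ in $\LQU$. In particular, $\QD{\Dstd}$ is exponentially
stronger than $\QRes$, and $\LDQD{\Dstd}$ is exponentially stronger than $\LDQ$.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:chains-easy}. The lower bound follows from
Proposition~\ref{prop:chains} and Lemmas~\ref{lem:dl} and~\ref{lem:parity}. The
simulations hold because $\Dstd\subseteq\Dtrv$.
\end{proof}

Next we fix the way of learning and vary only the decision policy.

\begin{theorem}\label{thm:hierarchy}
Fix $\D_2\in\{\Dtrv,\Dstd,\Drrs\}$ and a cube policy. As $\sys{ORD}$ runs through
\[
\lo,\qquad \ord{\Dstd},\qquad \ord{\Drrs},\qquad \ao,
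\]
each system $\QC{\sys{ORD}}{\D_2}{\CP}$ $p$-simulates the preceding one and is
exponentially separated from it. The separating formulas have satisfiable matrices
and linear-size $\QRes$ refutations.
\end{theorem}

\begin{proof}
The simulations hold because each policy permits the trails of the preceding one.
For the three separations, use $\Circ^k(\mathrm{Par}_N)$ with $k=0,1,2$.
Lemma~\ref{lem:circ-easy} gives the upper bounds, and with $\D_2=\Dtrv$ it gives
the $\QRes$ refutations.

For the lower bounds, we check that the weaker policy meets the hypothesis of
Lemma~\ref{lem:circ-hard}. This is immediate for $\lo$ and $k=0$. For
$\ord{\Dstd}$ and $k=1$, and for $\ord{\Drrs}$ and $k=2$, we use
Proposition~\ref{prop:circ}. Neither $u$ nor $w$ can be decided before $X$ is
complete, so by Lemma~\ref{lem:cubes} neither is assigned before then. Decisions on
$S$ must wait for $w$, and decisions on $T$ must wait for $u$. So the hypothesis
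holds, and Lemma~\ref{lem:parity} gives the bound $(3/2)^N$.
\end{proof}

By Theorems~\ref{thm:main} and~\ref{thm:hierarchy}, for
$\D_1,\D_2\in\{\Dstd,\Drrs\}$ the system $\QC{\ord{\D_1}}{\D_2}{\CP}$ is
incomparable with each of $\QRes$, $\LDQ$ and $\LQU$.

Finally, we use the freedom in the choice of $G$. We need two published results.
The first is strategy extraction for Frege systems with universal reduction
\cite{BBCP20}. A Frege$+\forall$red refutation of size $m$ yields a winning
strategy computed by formulas of size $m^{O(1)}$. A bounded-depth
$\mathrm{AC}^0[p]$-Frege$+\forall$red refutation of size $m$ yields one computed by
bounded-depth circuits with $\mathrm{MOD}_p$ gates of size $m^{O(1)}$. The second
result is that, for distinct primes $p$ and $p'$, such circuits for
$\mathrm{MOD}_{p'}$ need superpolynomial size \cite{Smo87}.

\begin{theorem}\label{thm:circuits}
Let $h$ be computed by a circuit of fan-in two with $N$ nodes, inputs included.
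There is a false QBF with $O(N)$ clauses whose only winning strategy has $1-h$ as
a subfunction, and which has refutations of size $O(N^2)$ in
$\QC{\ord{\Dstd}}{\Dstd}{\NoCube}$ and of size $O(N)$ in $\QD{\Dstd}$.

Consequently, neither of these two systems is simulated by
$\mathrm{AC}^0[p]$-Frege$+\forall$red, for any prime $p$ and any fixed depth.
Neither is simulated by Frege$+\forall$red unless
$\mathrm{P/poly}=\mathrm{NC}^1\mathrm{/poly}$.
\end{theorem}

\begin{proof}
Number the nodes topologically, with the output last. For an input node, let
$P_i=\emptyset$ and $g_i=0$. For a gate, let $P_i$ be its predecessors and $g_i$
its operation. Setting $x_i=0$ at all gates restricts $f_G$ to $h$. The first claim
now follows from Proposition~\ref{prop:circ} and Lemma~\ref{lem:circ-easy}, applied
to $\Circ(G)$.

A simulation, followed by strategy extraction and this restriction, would give
every $h\in\mathrm{P/poly}$ polynomial-size $\mathrm{AC}^0[p]$ circuits in the first
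case, and polynomial-size formulas in the second. The first is impossible for
$h=\mathrm{MOD}_{p'}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The standard scheme tests only connectivity. This is enough to let an innermost
copy of a circuit act as if it were quantified early, and QCDCL can exploit this
when the scheme governs both decisions and learning. Our upper bounds concern the
proof systems: they rely on restarts and on freely chosen learnt clauses, so they
do not predict what the heuristics of a particular solver will find.

Several questions remain. The formulas of Theorem~\ref{thm:main} are hard under
$\lo$, so we have not determined whether $\LDQ$ simulates $\QC{\lo}{\Dstd}{\CP}$. We
prove no separation from the expansion-based calculi of \cite{BCJ19}. Finally,
Lemmas~\ref{lem:chains-hard} and~\ref{lem:circ-hard} use the structure of their
formulas. It would be useful to have a general hardness measure for $\ord{\D}$,
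comparable to the gauge \cite{BoB23} for $\lo$.

\end{document}
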